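# Dissenting Users in Large Player Games on Wireless Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ buffered users who share a fading multiple access channel and selfishly control their power and packet admission. With finitely many user types, it is known that each user has an invariant policy, computed from its own parameters, and that these policies form an exact Nash equilibrium for all large $N$. We ask what happens when the types are drawn independently from a continuous distribution. We first show that Poisson arrival rates alone can destroy invariance. For every buffer size and every finite Markov channel with at least two positive gains, under non-binding budgets, there is a critical rate. If the rates lie in a compact positive range and their density is bounded below just under the critical rate, then almost surely no fixed policies form an equilibrium for all large $N$. We then give a precise description under a regularity condition, which holds, for example, when the gain levels of finitely many classes are perturbed with a continuous density. As a function of $\ln N$, the number of users who reject their invariant policy converges, in finite-dimensional distributions, to a stationary $M/M/\infty$ queue with an explicit load $c$. The invariant policies are thus an equilibrium with limiting probability $e^{-c}$. Under the same condition, almost surely for all large $N$, the equilibrium SNR distributions are unique and are found by one round of best responses. We compute $c$ in closed form for single-packet buffers with on-off power and i.i.d. fading.

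## I. Introduction

Transmitters that share a receiver often allocate their resources without a central controller, and their interaction is then naturally modeled as a game. Lai and El Gamal [1] studied selfish power allocation on the fading multiple access channel. Altman et al. [2] and Narayanan and Sharma [3] studied stochastic games in which each user also controls a finite buffer and observes only its own state. Equilibria of such games are costly to compute when there are many users.

Narayanan and Theagarajan [4], [5] found that a large population can remove this cost. Each user lexicographically maximizes the moments of its own signal to noise ratio (SNR), taken with alternating signs. Beyond a threshold number of users, the resulting policies form an exact equilibrium, which stays in place as more users join. It is called an infinitely invariant Nash equilibrium (IINE), a notion that [4] takes from earlier work on saturated users. The existence theorem of [4] assumes finitely many user types.

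For general large games, policies taken from the limiting game give approximate equilibria; see [6], [7] for recent results. Carmona and Podczeck [8] showed that large finite anonymous games generically have strict pure equilibria. Nutz et al. [9] used random signals in a stopping game to determine which mean field equilibria are limits of exact ones. These works do not count the players for whom a policy fixed in advance fails to be an exact best response.

However, users in a real network do not have exactly equal arrival rates or gain levels. Each user taken alone still settles on its invariant policy as the network grows. But a user that is nearly indifferent between two policies settles late, and a growing network keeps receiving such users. We ask which effect wins, and show that they can balance exactly. Our results are as follows.

- The assumption of finitely many types cannot be dropped. Under non-binding budgets, arrival rates spread around a critical value almost surely rule out an IINE, for every buffer size (Theorem 5).
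- In a *regular* population (Definition 2), the number of dissenting users is asymptotically an $M/M/\infty$ queue in the time $\ln N$ (Theorem 6).
- In a regular population, a moment condition is necessary and sufficient for an IINE to exist almost surely along the order of arrival. When the load $c$ is positive, the sizes $N$ at which the invariant policies are an equilibrium have logarithmic density $e^{-c}$, lower density $0$ and upper density $1$ (Theorem 7).
- In a regular population the equilibrium is nevertheless eventually unique, and one round of best responses finds it (Theorem 4).

We take the expansion of the throughput in SNR moments from [4]. Bounding the probability of near ties under perturbed data is familiar from smoothed analysis [10]. The logarithmic averaging argument is that of the almost sure limit theorems for maxima [11], [12].

*Notations:* We write $x^+=\max(x,0)$, $\delta_x$ for the unit mass at $x$, and $m_j(\nu)$ for the $j$th moment of a measure $\nu$. Surface measure on hypersurfaces of $\mathbb R^d$ is denoted by $\sigma$; for $d=1$ it is counting measure. Rates are in nats.

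## II. System model

We use the model of [4]. The channel gain $h_i[n]$ of user $i$ in slot $n$ is a finite irreducible Markov chain. The user has a buffer of size $Q_i\ge1$ and receives $w_i[n]$ packets per slot, i.i.d. and independently of the channel. Knowing only its own state $(h_i,q_i)$, it chooses an admission variable $\alpha_i\in\{0,1\}$ and a power $p_i$ from a finite set containing $0$. Its queue evolves as

$$q_i[n+1]=\min\big((q_i[n]+\alpha_i[n]w_i[n]-1_{\{p_i[n]>0\}})^+,\,Q_i\big).\tag{1}$$

Its SNR is $X_i=h_ip_i1_{\{q_i>0\}}$. Its average power and average queue length may not exceed budgets $\overline P_i$ and $\overline Q_i$. We call the budgets *non-binding* if $\overline P_i$ is at least the largest power and $\overline Q_i\ge Q_i$.

The *type* of a user is the list of all these parameters. Users $1,2,\dots$ have i.i.d. types, and $\Gamma_N$ is the game among the first $N$ of them. The types are drawn once, before the game is played. All functions of the type are assumed measurable.

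## III. Problem formulation

As in [4], the policies of user $i$ are the points of the polytope $\mathcal Z_i$ of occupation measures. These are the probability distributions on state-action pairs that satisfy the balance equations and both budgets. A policy determines the law of $X_i$. The throughput is

$$T_i=\mathbb E\ln(1+X_i/S_i),\qquad S_i=N_0+\sum_{j\le N,\ j\ne i}X_j,\tag{2}$$

where the $X_j$ are independent and $N_0>0$ is the noise variance. Since (2) depends only on the SNR laws, we identify policies that have the same law.

The *invariant law* $\nu_i^*$ is the feasible law that lexicographically maximizes $(m_1,-m_2,m_3,\dots)$. It is unique, because moments determine a finitely supported law. The *invariant profile* is $(\nu_1^*,\dots,\nu_N^*)$. Put $\mu_i=m_1(\nu_i^*)$ and $\mu=\mathbb E\mu_i$. We assume throughout that there are constants $B,\mu_0$ with

$$X_i\le B,\qquad \mu_i\ge\mu_0>0\qquad\text{for all types.}\tag{3}$$

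**Definition 1 (IINE and dissent).** A sequence of policies $z_1,z_2,\dots$ is an *IINE* if $(z_1,\dots,z_N)$ is a Nash equilibrium of $\Gamma_N$ for all large $N$. User $i\le N$ *dissents* in $\Gamma_N$ if $\nu_i^*$ is not a best response to the invariant profile. The number of dissenters is $D_N$.

The definition in [4] requires an equilibrium for every sufficiently large finite set of users. Ours only uses the order of arrival, so our non-existence results apply to both definitions. Note that $D_N=0$ exactly when the invariant profile is an equilibrium.

The next condition says that ties between policies are crossed transversally as the type varies.

**Definition 2 (Regular population).** Write the type as $(\omega,\theta)$, where $\omega$ is arbitrary and $\theta$ lies in a fixed closed box $\Theta\subset\mathbb R^d$. The population is *regular* if there are an open set $U\supset\Theta$ and a constant $\Lambda$ such that the following hold for every $\omega$.

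1. For $\theta\in\Theta$, the feasible laws are the convex hull of at most $\Lambda$ laws $\nu_u(\theta)$. For each $u\neq v$ there is $\rho_{uv}>0$, independent of $\theta$, such that
$$(\nu_u-\nu_v)/\rho_{uv}=\sum_{l\le\Lambda}y_l(\theta)\,\delta_{\xi_l(\theta)}.$$
The functions $y_l,\xi_l$ have $C^2$ norm at most $\Lambda$ on $U$, and $0\le\xi_l\le B$ on $\Theta$.
2. Put $\ell_j=(-1)^{j+1}j^{-1}\sum_ly_l\xi_l^{\,j}$. For each $u\ne v$ there is $k$ with $1\le k\le\Lambda$ such that, on $U$,
$$\ell_1=\dots=\ell_{k-1}=0,\qquad |\ell_k|+|\nabla\ell_k|\ge1/\Lambda.$$
We write $g_{uv}=\ell_k$ and $b_{uv}=-\ell_{k+1}$. The sets $W_{uv}=\{g_{uv}=0\}$ are the *walls*, and $W$ is their union.
3. Given $\omega$, the vector $\theta$ has a density $f\le\Lambda$. It vanishes outside $\Theta$ and is continuous at $\sigma$-almost every point of $W$.

Off the walls, the invariant law is $\nu_u$ for the unique $u$ with $g_{uv}>0$ for all $v\ne u$. We define the user's *threshold* by

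$$\tau=\max_{v\ne u}\,(b_{uv}/g_{uv})^+.\tag{4}$$

It depends only on the user's own type. For a pair with $k=1$, the ratio in (4) is the difference of the second moments divided by twice the difference of the means. We will see that a user dissents essentially when $\tau>\mu N$.

**Theorem 3 (Perturbed gains are regular).** Let $\theta$ be the vector of the $d$ positive gain levels of a user; a zero level may also be present. Let $\omega$ consist of all other parameters, including the transition matrix between levels. Assume (3), and assume that given $\omega$ the vector $\theta$ has a continuous, uniformly bounded density supported in a fixed box in $(0,\infty)^d$. The population is regular in each of the following cases.

1. The parameter $\omega$ takes finitely many values.
2. All users have the same power set $\{0,p\}$ and bounded buffer sizes, and $\omega$ has any distribution.

The budgets may bind in both cases. Theorem 8 gives regular populations in which only the arrival rate varies.

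## IV. Existence and computation of Nash equilibria

The game $\Gamma_N$ has the potential $\mathbb E\ln(N_0+\sum_jX_j)$ [4], and any maximizer of the potential is an equilibrium. The next theorem shows that in a regular population the iterative best response algorithm eventually needs only one round.

**Theorem 4 (Uniqueness).** Consider a regular population.

1. With probability $1-O(N^{-2}\ln N)$, the game $\Gamma_N$ has exactly one equilibrium profile of SNR laws. It is obtained by letting every user respond optimally to the invariant profile. In particular, this holds almost surely for all large $N$.
2. With probability $1-O(N^{-1/2})$, the same equilibrium is obtained when every user solves the single linear program of maximizing $\mathbb E\ln(1+X_i/(\mu N))$ over $\mathcal Z_i$.

Hence, for large $N$, $D_N$ is also the number of users whose equilibrium law differs from their invariant law.

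## V. Games with a large number of users

Our first result on invariance needs no regularity.

**Theorem 5 (Critical arrival rate).** Fix a channel chain with at least two distinct positive gains, a power set with a positive element, a buffer size, and non-binding budgets. There is $\lambda^*\in(0,\infty)$ with the following property.

Suppose that the users share these parameters and have Poisson arrivals, with i.i.d. rates in a compact subset of $(0,\infty)$. Suppose that the rates have a density bounded below by a positive constant on some interval $(\lambda^*-\varepsilon,\lambda^*)$. Then almost surely there is no IINE, and $\limsup_N\mathbb P(D_N=0)<1$.

For regular populations we can count the dissenters. At a point $\vartheta\in W$ with unit normal $\mathbf n$, define the one-sided residues of the threshold,

$$R_\pm(\vartheta)=\lim_{t\downarrow0}t\,\tau(\vartheta\pm t\mathbf n).$$

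They exist $\sigma$-almost everywhere on $W\cap\{f>0\}$, as shown in Appendix D. Define the *load*

$$c=\frac1\mu\,\mathbb E_\omega\int_W(R_++R_-)\,f\,d\sigma.\tag{5}$$

**Theorem 6 (The dissenters form an $M/M/\infty$ queue).** In a regular population, $c<\infty$ and $s\,\mathbb P(\tau>s)\to c\mu$ as $s\to\infty$. Let $Y(t)$ be the number of customers in a stationary $M/M/\infty$ queue with arrival rate $c$ and service rate $1$. As $n\to\infty$,

$$\big(D_{\lfloor ne^t\rfloor}\big)_{t\in\mathbb R}\ \Longrightarrow\ \big(Y(t)\big)_{t\in\mathbb R}$$

in finite-dimensional distributions. In particular, $D_N$ converges in law to a Poisson variable of mean $c$, and

$$\mathbb P(\text{the invariant profile is an equilibrium of }\Gamma_N)\to e^{-c}.$$

No other rule that picks a policy from the user's own type, without knowing $N$, does better. If such a rule differs from the invariant law with positive probability, then almost surely some user receives a non-invariant law. By Lemma 3 below, the resulting profile is then not an equilibrium for any large $N$.

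The next theorem follows a single growing network.

**Theorem 7 (Necessary and sufficient condition for an IINE).** Consider a regular population.

1. If $\mathbb E\tau<\infty$, an IINE exists almost surely. If $\mathbb E\tau=\infty$, almost surely none exists. The second case occurs whenever $c>0$.
2. Almost surely, for every integer $j\ge0$,
$$\frac1{\ln n}\sum_{N\le n}\frac{1_{\{D_N=j\}}}N\ \longrightarrow\ e^{-c}\frac{c^j}{j!}.$$
3. If $c>0$, then almost surely the set $\{N:D_N=0\}$ has lower natural density $0$ and upper natural density $1$.

Thus, when $c>0$, the invariant policies are an equilibrium throughout some periods in which the network grows by an arbitrarily large factor, and they fail throughout other such periods. Appendix C shows that $c>0$ occurs for every buffer size.

## VI. Numerical results

For single-packet buffers the load can be evaluated exactly.

**Theorem 8 (Single-packet buffers).** Let $Q=1$, let the powers be $\{0,1\}$, and let the budgets be non-binding. Let the gain $h$ be i.i.d. over slots, with positive levels $h^1<\dots<h^K$ and possibly a zero level. Suppose that users differ only in their Poisson rate $\lambda$. Let $r=1/(e^\lambda-1)$ have a density $f$ on a compact interval of $(0,\infty)$ that satisfies condition 3 of Definition 2, for example a continuous density. Then the population is regular, and

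$$c=\frac1{2\mu}\sum_{j=1}^{K-1}r_jf(r_j)\,\frac{\mathbb E[h(h-h^j)^+]}{\mathbb E(h-h^j)^+},\qquad r_j=\frac{h^j}{\mathbb E(h-h^j)^+}.\tag{6}$$

As an example, let $h$ be uniform on $\{0,\frac12,1\}$. The only wall is $r=3$, that is, $\lambda=\ln\frac43$. For $r>3$ the invariant policy waits for the gain $1$ and has mean SNR $1/(3+r)$. For $r<3$ it uses both positive gains and has mean SNR $3/(6+4r)$. If $r$ is uniform on $[3-\zeta,3+\zeta]$, then (6) gives

$$c=\frac{3/2}{\frac34\ln\frac9{9-2\zeta}+\ln\left(1+\frac\zeta6\right)}.$$

Table I lists values of this formula; no simulation is involved.

**Table I. Limiting mean number of dissenters and probability of equilibrium**

| $\zeta$ | Range of $\lambda$ | $c$ | $e^{-c}$ |
|---|---|---|---|
| 2 | $[0.182,\,0.693]$ | 2.06 | 0.128 |
| 1 | $[0.223,\,0.405]$ | 4.38 | 0.0126 |
| 0.5 | $[0.251,\,0.336]$ | 8.91 | 0.000135 |

We observe that concentrating the users around the wall makes an equilibrium less likely, with $c\sim9/(2\zeta)$ as $\zeta\to0$. At $\zeta=0$ the users are identical, and an IINE exists by [4]. The limits $N\to\infty$ and $\zeta\to0$ therefore do not commute.

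## VII. Conclusions

We studied invariant equilibria of the buffered multiple access game when user types have a continuous distribution. Under non-binding budgets, arrival rates spread around a critical value are enough to rule out an IINE. In regular populations the failure is confined to an asymptotically Poisson number of users, and one round of best responses repairs it.

These results concern exact equilibrium. By the proof of Lemma 2, a dissenter gains only $O(N^{-2})$ on a throughput of order $1/N$. We have not determined the limit law of $D_N$ when ties are not transversal.

## Appendix A. Preliminary lemmas

Constants $C$, and those in $O(\cdot)$, do not depend on $N$, on the types, or on the profile. Put $\eta=\mu_0N_0/(N_0+B)$. Call a profile *admissible* if all its laws have mean at least $\eta$. The invariant profile is admissible.

For a given interference plus noise $S$, write $\overline S=\mathbb ES$ and $I_j=\mathbb ES^{-j}$. These expectations are taken with the types fixed. We also write

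$$\psi_k(y)=\ln(1+y)-\sum_{j=1}^k(-1)^{j+1}y^j/j.$$

For $k\ge1$ we have $\psi_k'(y)=(-y)^k/(1+y)$. Hence, for $y\ge0$,

$$|\psi_k(y)|\le y^{k+1},\qquad|\psi_k'(y)|\le y^k,\qquad|\psi_k''(y)|\le(k+1)y^{k-1}.\tag{7}$$

**Lemma 1.** Let $S$ be $N_0$ plus the SNRs of $N-1$ or $N-2$ users of an admissible profile. Then $\overline S$ is of order $N$, and $I_j=\overline S^{\,-j}(1+O(1/N))$ for each fixed $j\ge1$.

*Proof.* We have $\eta(N-2)\le\overline S\le N_0+BN$ and $\operatorname{Var}S\le B^2N$. Hoeffding's inequality [13] gives $\mathbb P(S<\overline S/2)\le\exp(-\eta^2(N-2)/(2B^2))$. The variable

$$S^{-j}-\overline S^{\,-j}+j\overline S^{\,-j-1}(S-\overline S)$$

is nonnegative and has mean $I_j-\overline S^{\,-j}$. It is at most $C\overline S^{\,-j-2}(S-\overline S)^2$ when $S\ge\overline S/2$, and at most $N_0^{-j}$ otherwise. Taking expectations gives the claim. ∎

**Lemma 2.** Every best response has mean at least $\eta$, so every equilibrium is admissible. A best response of user $i$ to an admissible profile has mean in $[\mu_i-C/N,\mu_i]$.

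*Proof.* Let $\nu$ be a best response. Then $I_1m_1(\nu)\ge T_i(\nu)\ge T_i(\nu_i^*)$. The bound $\ln(1+x/S)\ge(x/S)N_0/(N_0+B)$ for $x\in[0,B]$ gives the first claim. The bound $\ln(1+y)\ge y-y^2/2$ gives $T_i(\nu_i^*)\ge I_1\mu_i-I_2B^2/2$, and Lemma 1 gives the second claim. ∎

**Lemma 3.** Fix the types, a user $i$ and a feasible law $\nu\ne\nu_i^*$. For all large $N$, no equilibrium of $\Gamma_N$ assigns $\nu$ to user $i$. Consequently, an IINE exists if and only if $D_N=0$ for all large $N$.

*Proof.* This is the argument of [4]. Let $k$ be the first order at which the moments of the two laws differ. Then $\ell=(-1)^{k+1}m_k(\nu_i^*-\nu)/k$ is positive. Against an admissible profile, (7) gives $T_i(\nu_i^*)-T_i(\nu)=\ell I_k+O(I_{k+1})$. By Lemma 1 this is positive for large $N$. Equilibria are admissible, so the first claim follows. An IINE must therefore consist of the invariant laws. ∎

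Now let the population be regular. Fix a user and a pair $u\ne v$, and drop the subscripts from $g_{uv}$ and $b_{uv}$. Define

$$\Phi(s)=\sum_ly_l\ln(1+\xi_l/s)=gs^{-k}+\sum_ly_l\psi_k(\xi_l/s).\tag{8}$$

Then $A=\mathbb E\Phi(S)$ equals $(T_i(\nu_u)-T_i(\nu_v))/\rho_{uv}$. By (7), $\Phi(s)=gs^{-k}-bs^{-k-1}+O(s^{-k-2})$. Thus, against any admissible profile, Lemma 1 gives

$$A/I_k=g-b/\overline S+O(N^{-2}).\tag{9}$$

**Lemma 4.** There is $\varepsilon_0>0$ such that, for every $\omega$, every pair, and every $C^1$ function $\chi$ on $\Theta$ with $|\chi|,|\nabla\chi|\le\varepsilon_0$,

$$\mathbb P(|g(\theta)+\chi(\theta)|\le\varepsilon\mid\omega)\le C\varepsilon\qquad\text{for all }\varepsilon>0.$$

In particular, $\mathbb P(\theta\in W)=0$ and $\mathbb P(\tau>s\mid\omega)\le C/s$.

*Proof.* At each point, one of $|g|,|\partial_1g|,\dots,|\partial_dg|$ is at least $\beta=1/((d+1)\Lambda)$. Using the $C^2$ bounds, cut $\Theta$ into a bounded number of boxes on which each of these functions varies by at most $\beta/2$. Take $\varepsilon_0=\beta/4$.

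On each box, either $|g+\chi|\ge\beta/4$, or $g+\chi$ is monotone in one coordinate with slope at least $\beta/4$ in absolute value. Since $f\le\Lambda$, Fubini's theorem gives the bound for $\varepsilon<\beta/4$. It is trivial for larger $\varepsilon$. Finally, $\tau>s$ forces $|g|\le C/s$ for some pair. ∎

## Appendix B. Proof of Theorems 3 and 4

*Proof of Theorem 3.* Described in terms of the labels of the gain levels, the polytope $\mathcal Z$ depends only on $\omega$. It has a bounded number of vertices. For a vertex $u$, let $y^u(l,p)$ be the probability that the queue is nonempty, the channel is at its $l$th positive level, and the power is $p>0$. Merge vertices with equal $y^u$. The law $\nu_u$ puts mass $y^u(l,p)$ at $\theta_lp$ and the remaining mass at $0$. Therefore

$$m_j(\nu_u-\nu_v)=\sum_l\theta_l^{\,j}E_{l,j},\qquad E_{l,j}=\sum_{p>0}p^j\big(y^u(l,p)-y^v(l,p)\big).$$

Take $U$ bounded, with closure in $(0,\infty)^d$.

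In case 1, take $\rho_{uv}=1$. Vandermonde matrices are invertible, so there is a least $k\ge 1$ for which the vector $(E_{l,k})_l$ is nonzero. The gradient $(k\theta_l^{k-1}E_{l,k})_l$ is bounded away from zero on $U$. There are finitely many $\omega$ and pairs, so the bounds are uniform.

In case 2, take $\rho_{uv}=\sum_l|y^u(l,p)-y^v(l,p)|$. Then the normalized weights are at most $1$ in absolute value, $k=1$, and $|\nabla g_{uv}|\ge p/\sqrt d$. ∎

*Proof of Theorem 4.* Let $N$ be large. By (9), there is $C_1$ such that $|g|>C_1/N$ implies that $A$ has the sign of $g$ against every admissible profile. Call a user *marginal* if $|g|\le C_1/N$ for one of its pairs. A user that is not marginal plays its invariant law in every equilibrium.

By Lemma 4, the number of marginal users is binomial with mean at most $C$. It is at least $m=\lceil\ln N\rceil$ with probability at most $C^m/m!=O(N^{-2})$. We discard this event.

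Consider a user and a pair with $|g|\le C_1/N$. By (7) and (8),

$$|\Phi^{(j)}(s)|\le C\big(N^{-1}s^{-k-j}+s^{-k-j-1}\big),\qquad j=1,2.$$

Let $A^*$ and $I_k^*$ denote the values of $A$ and $I_k$ against the invariant profile. Pass from the invariant profile to any equilibrium by changing the other users one at a time. There are at most $m$ changes, and all intermediate profiles are admissible.

One change replaces $S'+X$ by $S'+\tilde X$, where $S'$ is independent of $X$ and $\tilde X$. By Lemma 2, $|\mathbb EX-\mathbb E\tilde X|\le C/N$. Taylor's formula at $S'$ and Lemma 1 give

$$|\mathbb E\Phi(S'+X)-\mathbb E\Phi(S'+\tilde X)|\le\frac CN\,\mathbb E|\Phi'(S')|+B^2\,\mathbb E\sup_{s\ge S'}|\Phi''(s)|\le CN^{-k-3}.$$

Hence, simultaneously for all equilibria,

$$|A-A^*|\le C_2\,I_k^*\,N^{-3}\ln N.\tag{10}$$

Next, condition on this user's $\omega$ and on the types of the other users. This fixes the law of the user's interference under the invariant profile. As a function of $\theta$, we have $A^*/I_k^*=g+\chi$, where

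$$\chi=\frac1{I_k^*}\sum_ly_l\,\mathbb E\psi_k(\xi_l/S).$$

By (7) and Lemma 1, both $\chi$ and $\nabla\chi$ are $O(1/N)$. Lemma 4 therefore gives, conditionally,

$$\mathbb P(|A^*|\le\varepsilon I_k^*)\le C\varepsilon.\tag{11}$$

Take $\varepsilon=C_2N^{-3}\ln N$ and sum over users and pairs. Outside an event of probability $O(N^{-2}\ln N)$, every $A^*$ is nonzero and, by (10), has the same sign as the corresponding $A$ at every equilibrium. For pairs with $|g|>C_1/N$, this holds by the choice of $C_1$.

Each user then has a unique best law against the invariant profile, and must play it in every equilibrium. Since an equilibrium exists, part 1 follows. The almost sure statement follows from the Borel–Cantelli lemma.

For part 2, the linear program ranks each pair by the sign of $\Phi(\mu N)$. By (9) and the expansion of $\Phi$,

$$\big|(\mu N)^k\Phi(\mu N)-A^*/I_k^*\big|\le CN^{-2}\big(1+|\overline S-\mu N|\big).$$

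Here $\overline S=N_0+\sum_{j\ne i}\mu_j$ depends only on the other users, and $\mathbb E|\overline S-\mu N|=O(\sqrt N)$. By (11), the signs of $\Phi(\mu N)$ and $A^*$ differ with probability $O(N^{-3/2})$. A union bound over users and pairs completes the proof. ∎

## Appendix C. Proof of Theorem 5

Take $B=h_{\max}p_{\max}$, and let $B'<B$ be the next largest possible SNR. Call a law *peak* if it is supported on $\{0,B\}$.

Under non-binding budgets, the vertices of $\mathcal Z$ are the invariant distributions of deterministic stationary policies on their recurrent classes [14, Ch. 8]. Poisson probabilities are positive, so these classes do not depend on $\lambda>0$. We thus have a finite list of vertices, each smooth in $\lambda$ and with a support that does not depend on $\lambda$.

*Step 1: for small $\lambda$, every maximizer of $m_1$ is peak.* Let $\gamma=\max m_1$. By (1), $q[n+1]\le q[n]+w[n]-1_{\{q[n]>0,\,p[n]>0\}}$. Taking stationary expectations shows that $\mathbb P(q>0,p>0)\le\lambda$, so $\gamma\le B\lambda$.

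Linear programming duality gives a function $V$ on states such that, for all states $x$ and actions $a$,

$$\Delta(x,a):=X(x,a)+\mathbb E[V(x')\mid x,a]-V(x)-\gamma\le0,$$

where $x'$ is the next state. Every $z\in\mathcal Z$ has mean SNR $\gamma+\sum z(x,a)\Delta(x,a)$. So a maximizer uses only pairs with $\Delta=0$.

Starting from $(h,q)$ with $q\ge1$, refuse all arrivals, wait for the gain $h_{\max}$, transmit once at power $p_{\max}$, and wait until the gain is $h$ again. The expected duration is at most a constant $t_0$ that depends only on the channel. Since $\Delta\le0$, optional stopping gives

$$V(h,q)-V(h,q-1)\ge B-\gamma t_0\ge B(1-\lambda t_0).$$

Let $\lambda<1/t_0$. Compare an action $(\alpha,p)$ that has $0<X\le B'$ with the action $(\alpha,0)$. Under the latter, the next queue length is never smaller, and it is larger by one when $w=0$. Hence

$$\Delta(x,(\alpha,p))\le\Delta(x,(\alpha,0))+B'-e^{-\lambda}B(1-\lambda t_0).$$

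The right side is negative for small $\lambda$, which proves the claim.

*Step 2: for large $\lambda$, no maximizer is peak.* Consider the policy that admits all packets and transmits at power $p_{\max}$ exactly when $q>0$. Its queue is nonempty after every slot with an arrival. So its mean SNR is at least $(1-e^{-\lambda})p_{\max}\mathbb Eh$, which also verifies (3).

A peak law has mean at most $B\,\mathbb P(h=h_{\max})$. This is strictly less than $p_{\max}\mathbb Eh$, because there is a second positive gain. The claim follows.

*Step 3: the critical rate.* Let $G(\lambda)$ be the largest mean of a peak vertex minus the largest mean of a non-peak vertex. It is continuous, positive for small $\lambda$, and negative for large $\lambda$. Let $\lambda^*$ be its smallest zero, and let $v$ be a non-peak vertex that maximizes $m_1$ at $\lambda^*$.

For $\lambda<\lambda^*$ the invariant law $\nu^*$ is peak, so $m_2(\nu^*)=Bm_1(\nu^*)\ge Bm_1(\nu_v)$. The means of the vertices are locally Lipschitz in $\lambda$. Hence there is $\beta>0$ such that, for $\lambda$ slightly below $\lambda^*$,

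$$0<m_1(\nu^*-\nu_v)\le C(\lambda^*-\lambda),\qquad m_2(\nu^*-\nu_v)\ge\int x(B-x)\,d\nu_v\ge\beta.\tag{12}$$

Against the invariant profile, (7) gives

$$T_i(\nu_v)-T_i(\nu^*)\ge-C(\lambda^*-\lambda)I_1+\tfrac12\beta I_2-2B^3I_3.$$

By Lemma 1, there is $c_0>0$ such that, for all large $N$, every user with rate in $(\lambda^*-c_0/N,\lambda^*)$ dissents in $\Gamma_N$.

For large $N$ this interval has probability at least $c_1/N$, with $c_1>0$. Thus $\mathbb P(D_N=0)\le(1-c_1/N)^N\le e^{-c_1}$. The events that the rate of user $N$ lies in the $N$th interval are independent, and their probabilities have an infinite sum. By the second Borel–Cantelli lemma, $D_N\ge1$ infinitely often almost surely. Lemma 3 completes the proof. ∎

*Remark (positive load for every buffer size).* Consider case 2 of Theorem 3 with $d\ge2$, a common transition matrix, a common buffer size and non-binding budgets. Let the Poisson rate be independent of $\theta$ and uniform on a compact interval of $(0,\infty)$. Choose the interval so that its interior contains $\lambda^*(\theta)$ with positive probability.

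For such $\theta$, (12) gives $\tau\ge\beta/(2C(\lambda^*-\lambda))$ just below $\lambda^*$, with constants that depend on $\theta$. So $\liminf_s s\,\mathbb P(\tau>s\mid\theta)>0$. Fatou's lemma and Theorem 6 give $c>0$.

## Appendix D. Proof of Theorems 6 and 7

**Lemma 5.** In a regular population, the residues exist $\sigma$-almost everywhere on $W\cap\{f>0\}$, and $s\,\mathbb P(\tau>s)\to c\mu<\infty$.

*Proof.* Fix $\omega$. Each wall is a $C^2$ hypersurface in $U$. Call $\vartheta\in W$ *good* if $f$ is continuous at $\vartheta$ and all the $g_{uv}$ that vanish at $\vartheta$ have parallel gradients there. Two hypersurfaces with independent normals meet in codimension two, so $\sigma$-almost every point of $W$ is good.

A good point with $f(\vartheta)>0$ is interior to $\Theta$. At such a point, as $t\to0$, each $g_{uv}(\vartheta+t\mathbf n)$ either has a nonzero limit or equals $t\,\partial_{\mathbf n}g_{uv}(\vartheta)+O(t^2)$ with a nonzero slope. So the invariant index is eventually constant on each side. The residues therefore exist, and they are bounded by condition 2 of Definition 2.

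Let $\mathcal E_{uv}(s)$ be the set of $\theta\in\Theta\setminus W$ at which $u$ is the invariant index and $v$ is the first index with $b_{uv}>sg_{uv}$. These sets partition $\{\tau>s\}$. On $\mathcal E_{uv}(s)$ we have $0<g_{uv}\le C/s$. Hence, for large $s$, this set lies within distance $C'/s$ of $W_{uv}$. We take $C'$ larger than all the residues.

In the normal coordinates $\theta=\vartheta+t\mathbf n(\vartheta)/s$,

$$s\,\mathbb P(\mathcal E_{uv}(s)\mid\omega)=\int_{W_{uv}}\int_{-C'}^{C'}\big(f1_{\mathcal E_{uv}(s)}\big)(\vartheta+t\mathbf n/s)\,(1+o(1))\,dt\,d\sigma(\vartheta).$$

The integrand is bounded and is supported in a fixed compact set. At a good point with $f(\vartheta)=0$, it tends to zero.

At any other good point, each function $sg(\vartheta+t\mathbf n/s)$ tends to $\pm\infty$ or to $t\,\partial_{\mathbf n}g(\vartheta)$, and each $b$ tends to $b(\vartheta)$. So the indicator converges for all but finitely many $t$. The corresponding indicator for a pair whose wall does not contain $\vartheta$ is eventually zero. The sum of the limits over all pairs is therefore, for almost every $t$,

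$$\lim_{s\to\infty}1_{\{\tau(\vartheta+t\mathbf n/s)>s\}}=1_{\{-R_-(\vartheta)<t<R_+(\vartheta)\}}.$$

Bounded convergence gives $s\,\mathbb P(\tau>s\mid\omega)\to\int_W(R_++R_-)f\,d\sigma$. By Lemma 4 the left side is bounded uniformly in $\omega$, so we may average over $\omega$. ∎

For $x>0$, define $M_N(x)=\#\{i\le N:\tau_i>x\mu N\}$.

**Lemma 6.** In a regular population, almost surely, for every $\varepsilon\in(0,1)$ and all large $N$,

$$M_N(1+\varepsilon)\le D_N\le M_N(1-\varepsilon).$$

*Proof.* By Lemma 4 and the Borel–Cantelli lemma, almost surely no user lies on a wall, and all but finitely many users $i$ satisfy $|g|\ge i^{-3/2}$ for all their pairs. So for large $N$, all pairs of the first $N$ users satisfy $|g|\ge N^{-3/2}$.

Under the invariant profile, the strong law of large numbers gives $\overline S_i=\mu N(1+o(1))$, uniformly in $i\le N$. Let $u$ be the invariant index of user $i$. Dividing (9) by $g_{uv}>0$ gives

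$$\frac{A^*}{I_k^*\,g_{uv}}=1-\frac{b_{uv}/g_{uv}}{\overline S_i}+O(N^{-1/2}).$$

The user dissents exactly when this is negative for some $v$. For large $N$, that happens if $\tau_i>(1+\varepsilon)\mu N$, and it does not happen if $\tau_i\le(1-\varepsilon)\mu N$. ∎

*Proof of Theorem 6.* The tail of $\tau$ is given by Lemma 5. Fix $x>0$ and consider the independent points $(i/n,\ \tau_i/(x\mu n))$, $i\ge1$. By Lemma 5, the expected number of them in a rectangle $(s_1,s_2]\times(y,\infty)$, with $y>0$, tends to $(s_2-s_1)c/(xy)$. Each point lies there with probability $O(1/n)$.

By the Poisson limit theorem for independent rare events (see [15, Ch. 3]), the counts in finitely many such rectangles converge jointly to those of a Poisson process of intensity $(c/x)\,y^{-2}\,ds\,dy$.

Up to a rounding that matters with probability $o(1)$, the variable $M_{\lfloor ne^t\rfloor}(x)$ counts the points with $s\le e^t<y$. On $\{y>s\}$, substitute $s=e^{t_1}$ and $y=e^{t_1+t_2}$. The intensity becomes $(c/x)\,dt_1\,e^{-t_2}dt_2$, and the counted region becomes $t_1\le t<t_1+t_2$. This is a stationary $M/M/\infty$ queue with arrival rate $c/x$, arrival times $t_1$ and service times $t_2$.

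Finally, $M_N(1)$ satisfies the same bounds as $D_N$ in Lemma 6, and

$$\mathbb E[M_N(1-\varepsilon)-M_N(1+\varepsilon)]\to\frac{2c\varepsilon}{1-\varepsilon^2}.$$

Letting $\varepsilon\to0$ gives $\mathbb P(D_N\ne M_N(1))\to0$. The theorem follows from the case $x=1$. ∎

*Proof of Theorem 7.* *Part 1.* If $\mathbb E\tau<\infty$, then $\tau_i/i\to0$ almost surely, so $\max_{i\le N}\tau_i/N\to0$. Hence $M_N(1/2)=0$ for all large $N$. If $\mathbb E\tau=\infty$, then almost surely $\tau_N>2\mu N$ infinitely often, so $M_N(3/2)\ge1$ infinitely often. Lemmas 6 and 3 give both claims. If $c>0$, then $\mathbb E\tau=\infty$ by Lemma 5.

*Part 2.* Fix $x$ and $j$, and put $J_N=1_{\{M_N(x)\le j\}}$. Let $N<N'$. If the first $N$ users are left out of the count defining $J_{N'}$, the resulting indicator is independent of $J_N$. By Lemma 4, it differs from $J_{N'}$ with probability at most $CN/N'$, where $C$ now depends on $x$. Thus $|\operatorname{Cov}(J_N,J_{N'})|\le CN/N'$, and

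$$\operatorname{Var}\sum_{N\le n}J_N/N=O(\ln n).$$

Chebyshev's inequality and the Borel–Cantelli lemma show that $(\ln n)^{-1}\sum_{N\le n}(J_N-\mathbb EJ_N)/N\to0$ almost surely along $n_l=\lceil e^{l^2}\rceil$. The terms $J_N$ are bounded and $\ln n_{l+1}/\ln n_l\to1$, so this holds along all $n$.

Moreover, $\mathbb EJ_N\to\mathbb P(\mathrm{Poisson}(c/x)\le j)$. Apply this with $x=1\pm\varepsilon$, use Lemma 6, and let $\varepsilon\to0$ through the rationals. This gives the logarithmic density of $\{N:D_N\le j\}$. Differencing in $j$ proves part 2.

*Part 3.* Fix an integer $L\ge2$, and consider the events

$$\mathcal F_n=\Big\{\max_{i\le Ln}\tau_i\le\mu n/2\Big\},\qquad\mathcal F_n'=\Big\{\max_{i\le n}\tau_i>2\mu Ln\Big\}.$$

By Lemma 5, their probabilities tend to $e^{-2cL}>0$ and $1-e^{-c/(2L)}>0$. So each occurs infinitely often with positive probability. Occurring infinitely often is unaffected by changing finitely many $\tau_i$. By Kolmogorov's zero-one law, each occurs infinitely often almost surely.

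For large $n$, Lemma 6 shows that $\mathcal F_n$ forces $D_N=0$ for all $N\in[n,Ln]$, and that $\mathcal F_n'$ forces $D_N\ge1$ for all such $N$. The upper density is thus at least $1-1/L$, and the lower density is at most $1/L$. Let $L\to\infty$. ∎

## Appendix E. Proof of Theorem 8

Fix a policy. Put $\pi_j=\mathbb P(h=h^j)$, $y_j=\mathbb P(X=h^j)$, $\bar y=\sum_jy_j$ and $\bar q=\mathbb P(q=1)$. The channel is i.i.d., so $h$ and $q$ are independent and $y_j\le\pi_j\bar q$.

If no packet arrives in a slot in which the queue is empty or a packet is sent, then the next queue is empty. Hence $1-\bar q\ge e^{-\lambda}(1-\bar q+\bar y)$, that is, $\bar q\le1-r\bar y$. Every feasible law therefore satisfies

$$0\le y_j\le\pi_j(1-r\bar y),\qquad j=1,\dots,K.$$

The two constraints for the same $j$ cannot both be tight, since $r\bar y=1$ would force $\bar y=0$. So the vertices of this polytope are indexed by the sets $u$ of positive gains, with

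$$y_j=\frac{\pi_j1_{\{h^j\in u\}}}{1+r\,\mathbb P(h\in u)}.$$

The vertex $u$ is attained by admitting all packets and transmitting exactly when $q=1$ and $h\in u$. Thus the feasible laws are the convex hull of these laws $\nu_u$, and

$$m_k(\nu_u)=\frac{\mathbb E[h^k1_{\{h\in u\}}]}{1+r\,\mathbb P(h\in u)}.$$

In this appendix $h^k$ inside an expectation is a power of the random gain, while $h^j$ is the $j$th level.

The difference of two such moments is an affine function of $r$ divided by a positive polynomial. It either vanishes identically or has only simple zeros. Distinct sets give distinct laws, so some difference does not vanish identically. The population is therefore regular, with $\theta=r$.

For any $m$, the inequality $m_1(\nu_u)\le m$ is equivalent to $\mathbb E[(h-rm)1_{\{h\in u\}}]\le m$. Hence $x=r\max_um_1(\nu_u)$ is the unique solution of $r\,\mathbb E(h-x)^+=x$. The maximizers are the sets between $\{h>x\}$ and $\{h\ge x\}$. This is the familiar threshold rule for maximizing a rate of return, as in opportunistic scheduling [16].

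The maximizer is unique, and $\tau$ is locally bounded, unless $x=h^j$ for some $j<K$, that is, unless $r=r_j$. Near $r_j$, only $u=\{h>h^j\}$ and $v=\{h\ge h^j\}$ contribute to the residues, and $u$ is invariant for $r>r_j$. Direct subtraction gives

$$m_k(\nu_u-\nu_v)=\frac{\pi_j\big(r\,\mathbb E(h^k-(h^j)^k)^+-(h^j)^k\big)}{(1+r\,\mathbb P(h\in u))(1+r\,\mathbb P(h\in v))}.$$

Therefore

$$\frac{b_{uv}}{g_{uv}}=\frac{b_{vu}}{g_{vu}}=\frac{r\,\mathbb E\big(h\cdot h-h^j\cdot h^j\big)^+-h^j\cdot h^j}{2(r-r_j)\,\mathbb E(h-h^j)^+}.$$

At $r=r_j$, the numerator equals $r_j\,\mathbb E[h(h-h^j)^+]$, which is positive. Thus $R_-=0$ and

$$R_+=\frac{r_j\,\mathbb E[h(h-h^j)^+]}{2\,\mathbb E(h-h^j)^+}.$$

Substituting in (5) gives (6). ∎
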